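# Distribution-Dependent PAC-Bayes Priors and Tame Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize, up to polynomial factors, the classification problems which admit high-confidence PAC-Bayes bounds with distribution-dependent priors. The domain is any finite set, and its size does not enter the characterization. Suppose that on every realizable distribution a learner using $m$ examples has expected risk at most $1/10$. Suppose also that its divergence from some distribution-dependent prior is at most $\kappa$, either in expectation or with probability $1-1/(100m)$. We show that the class then has a randomized compression scheme which retains $O(m^2)$ examples and is *tame*: replacing one retained example can produce at most $\exp(\mathrm{poly}(m,\kappa))$ different hypotheses. Conversely, a tame scheme gives an improper learner which nearly minimizes empirical risk. Under every distribution, the divergence of this learner grows polylogarithmically in the sample size and logarithmically in the inverse failure probability. For partial concept classes the same holds if the divergence is assumed bounded under all distributions. Under that assumption we also prove a lower bound, polynomial in the bit length of an input, for a partial class which is learnable from one example. The constructions are not computationally efficient.

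## 1 Introduction

This paper starts from the work of Lever et al. (2010), who followed Catoni (2007) in letting the PAC-Bayes prior depend on the unknown distribution of the data. They bounded the resulting divergence, uniformly over distributions, for Gibbs learners and for regularization in a Hilbert space. They suggested that the parameter left in their bounds acts as a new measure of complexity, comparable to a VC dimension. In each of their examples a single training point has limited influence on the posterior. This raises two questions. Is such stability necessary, or can a well-chosen prior succeed where no stable learner exists? And which complexity measure governs the method as a whole?

The difficulty is that the prior may be an arbitrary function of the distribution, and need only be close to the posterior on typical samples. We show that it can nevertheless be replaced by a worst-case condition which mentions neither priors nor distributions. Call a function of $n$ examples *$L$-tame* if it takes at most $L$ values when one example varies and the others are held fixed.

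We first treat arbitrary learners. If a learner's divergence is bounded under every distribution with failure probability a small multiple of $1/m$, then a random tame function simulates it (Theorem 2). In the other direction, the divergence of a random tame function from its optimal prior has an exponential tail (Theorem 3). A bound in expectation can therefore always be turned into a bound with a logarithmic confidence term, at polynomial cost (Corollary 1).

We then turn to classification. Let $s$ be the size of the smallest tame compression scheme for a class. The number of examples needed for a high-confidence bound with a distribution-dependent prior lies between $\Omega(\sqrt s)$ and $O(s^2\ln^2s)$ (Theorem 6). It follows that such bounds improve themselves. For example, suppose that a total class has a learner of risk $1/10$ on realizable distributions, using $m$ examples and $\kappa$ nats of information. Then at every sample size $M$ there is an improper learner which nearly minimizes empirical risk. Under every distribution, realizable or not, its divergence is with probability $1-\delta$ at most

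$$O\Big(m^4(\kappa+\ln M)\ln M+m^2\ln M\,\ln\tfrac1\delta\Big). \tag{1}$$

The last section uses tameness to prove a lower bound. We do not claim that our exponents are optimal, and we leave open the case in which the divergence is bounded only with constant probability.

We next place these results among earlier ones. That stability gives small divergence is well understood (Raginsky et al., 2016; Feldman & Steinke, 2018; Rivasplata et al., 2018). Bassily et al. (2018) studied learners of low mutual information, whose generalization guarantees depend polynomially on $1/\delta$. Livni and Moran (2020) showed that no prior, even a distribution-dependent one, explains the learnability of thresholds. Their result and that of Pradeep et al. (2022) underlie a qualitative equivalence with finite Littlestone dimension (Moran et al., 2023). That route uses Ramsey theory and gives no polynomial relation between the parameters.

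Quantitative results are known for stronger requirements. Bun et al. (2023) relate privacy, replicability and perfect generalization polynomially. Private sample complexity has recently been described by a stable radius (arXiv:2612.50950); see also Stemmer and Tsfadia (2026). The closest precedent for Theorem 2 is the reduction of Cummings et al. (2016) from perfect generalization to privacy, from which we take the idea of running a learner on an empirical distribution. That reduction compares two posteriors through a prior which is close to both. Here the divergence is large and one-sided, so the posteriors may be mutually singular, and we use a minimax argument over the replaced example instead. We also borrow the exponential clocks of Li and Anantharam (2021), the relabelling device of Beimel et al. (2015), and the minimax form of boosting (Impagliazzo, 1995; Moran & Yehudayoff, 2016).

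Lever et al. (2010) distinguish their priors from priors learned on part of the data (Ambroladze et al., 2006). Lemma 1 connects the two: after subsampling, a distribution-dependent prior can be replaced by one learned from all the examples but any single one.

## 2 Preliminaries

Let $\mathcal Z$ be a finite set of examples and $\mathcal H$ a finite set of hypotheses. A *learner* on $m$ examples assigns a posterior $Q_{\mathcal S}$ over $\mathcal H$ to each sample $\mathcal S\in\mathcal Z^m$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

In classification, $\mathcal Z=\mathcal X\times\{-1,+1\}$ and $\mathcal H$ consists of all functions $\mathcal X\to\{-1,+1\}$, so learners may be improper. For a distribution $D$ on $\mathcal Z$ we write $\mathrm{risk}(h):=\mathbb P_{(x,y)\sim D}(h(x)\ne y)$, and $\widehat{\mathrm{risk}}_{\mathcal S}(h)$ for the error rate on $\mathcal S$. The risks of the Gibbs classifier $G_Q$ are the averages of these over $h\sim Q$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

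**Theorem 1.** *(Seeger, 2002; Maurer, 2004) For any $D$, any prior $P$, any $M\ge8$ and any $\delta\in(0,1]$, with probability at least $1-\delta$ over $\mathcal S\sim D^M$, every $Q$ satisfies*

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_Q),\mathrm{risk}(G_Q)\big)\le\frac1M\Big(\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt M}{\delta}\Big).$$

### 2.1 Localized Learners and Tame Functions

Lever et al. (2010) apply this bound after proving that their learners have the following property.

**Definition 1.** *A learner on $m$ examples is $(\kappa,\delta)$-localized on $\mathcal W\subseteq\mathcal Z$ if for every distribution $D$ on $\mathcal W$ there is a prior $P_D$ such that*

$$\mathbb P_{\mathcal S\sim D^m}\big(\mathrm{KL}(Q_{\mathcal S}\|P_D)>\kappa\big)\le\delta.$$

The expected divergence is minimized by $P_D=\mathbb E_{\mathcal S}[Q_{\mathcal S}]$, and then equals the mutual information $I(h;\mathcal S)$. By Markov's inequality, a learner with $I(h;\mathcal S)\le\kappa$ for all $D$ on $\mathcal W$ is $(\kappa/\delta,\delta)$-localized on $\mathcal W$ for every $\delta>0$.

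For $T\in\mathcal W^n$, let $T_{-i}$ be $T$ with its $i$th entry deleted. For a sequence $I$ of positions, let $T_I$ be the corresponding subsample.

**Definition 2.** *A function $f$ on $\mathcal W^n$ is $L$-tame if, for every $i$ and every $U\in\mathcal W^{n-1}$,*

$$\big|\{f(T):T_{-i}=U\}\big|\le L.$$

*A random function is $L$-tame if each of its realizations is.*

A random function is always drawn independently of the data. A tame function can have a very large range. For instance, map three distinct collinear points of a finite plane to their line, and every other triple to a default value. This function is $2$-tame however large the plane.

## 3 Localization and Worst-Case Stability

Nothing in this section refers to a loss function.

### 3.1 Removing the Distribution from the Prior

Fix $m\ge2$ and put $n=m^2$. Let $I$ be a uniformly random sequence of $m$ distinct elements of $\{1,\dots,n\}$.

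**Lemma 1.** *Let a learner on $m$ examples be $(\kappa,\delta)$-localized on $\mathcal W$. For each position $i$ and each $U\in\mathcal W^{n-1}$ there is a random prior $P_{i,U}$, independent of $I$, such that every $T\in\mathcal W^n$ with $T_{-i}=U$ satisfies*

$$\mathbb P\big(\mathrm{KL}(Q_{T_I}\|P_{i,U})>\kappa\ \big|\ i\in I\big)\le6\delta.$$

*Proof.* Consider a game in which one player chooses a prior $P$ and the other chooses the missing example $z=T_i\in\mathcal W$. The loss of the first player is

$$\mathbb P_I\big(\mathrm{KL}(Q_{T_I}\|P)>\kappa\mid i\in I\big).$$

This depends on $P$ only through the set of samples $\mathcal S$ with $\mathrm{KL}(Q_{\mathcal S}\|P)>\kappa$, so the game is finite. By the minimax theorem it suffices to answer each distribution $\nu$ of $z$ by a prior whose expected loss is at most $6\delta$.

Define a distribution $D$ on $\mathcal W$ as follows. With probability $1/m$ draw from $\nu$, and otherwise take the entry at a uniformly random position of $U$. Draw $\mathcal S\sim D^m$ in this way. Let $E$ be the event that exactly one example is drawn from $\nu$ and that the other $m-1$ come from distinct positions of $U$. Then

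$$\mathbb P(E)\ge\Big(1-\frac1m\Big)^{m-1}\left(1-\frac{\binom{m-1}2}{m^2-1}\right)\ge\frac1{2e}>\frac16.$$

Given $E$, the sample $\mathcal S$ has the law of $T_I$, where $I$ is conditioned to contain $i$ and $z\sim\nu$ independently. The prior $P_D$ therefore has expected loss at most $\delta/\mathbb P(E)\le6\delta$. □

We now turn priors into lists. Let $(E_h)_{h\in\mathcal H}$ be independent standard exponential variables, which we call *clocks*. For a distribution $Q$, order its support by increasing $E_h/Q(h)$. Let $\mathrm{draw}(Q)$ be the first element and $\mathrm{top}_L(Q)$ the set of the first $L$ elements, or the whole support if that is smaller. By Lemma 4 of the Appendix, $\mathrm{draw}(Q)$ has law $Q$ and

$$\mathbb P\big(\mathrm{draw}(Q)\notin\mathrm{top}_L(P)\big)\le\frac{\mathrm{KL}(Q\|P)+1}{\ln(1+L)}. \tag{2}$$

**Theorem 2.** *Let a learner on $m\ge2$ examples be $(\kappa,\delta)$-localized on $\mathcal W$, let $n=m^2$, and let $L\ge1$ be an integer. Draw $I$ and the clocks independently. There is a random $(L+1)$-tame function $f:\mathcal W^n\to\mathcal H\cup\{\bot\}$ such that, for every $T\in\mathcal W^n$,*

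$$f(T)\in\{\mathrm{draw}(Q_{T_I}),\bot\}\qquad\text{and}\qquad\mathbb P(f(T)=\bot)\le m\Big(6\delta+\frac{\kappa+1}{\ln(1+L)}\Big).$$

*Proof.* Draw all the priors of Lemma 1, independently of $I$ and the clocks. Put $f(T)=\mathrm{draw}(Q_{T_I})$ if this hypothesis belongs to $\mathrm{top}_L(P_{i,T_{-i}})$ for every $i\in I$. Otherwise put $f(T)=\bot$.

Fix a realization and let only $T_i$ vary. If $i\in I$, every value lies in the fixed set $\mathrm{top}_L(P_{i,T_{-i}})\cup\{\bot\}$. If $i\notin I$, then $T_I$ does not change and there are at most two values. So $f$ is $(L+1)$-tame.

By Lemma 1 and (2), given $i\in I$, the test at position $i$ fails with probability at most $6\delta+(\kappa+1)/\ln(1+L)$. Since $\sum_i\mathbb P(i\in I)=m$, a union bound finishes the proof. □

### 3.2 Recovering a Prior from Tameness

**Lemma 2.** *Let $n\ge2$ and let $f:\mathcal Z^n\to\mathcal H$ be a fixed $L$-tame function. For any $D$, the law $p$ of $f(T)$ under $T\sim D^n$ satisfies*

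$$\sum_h p(h)^{1-1/n}\le L.$$

*Proof.* Let $p_i(h)$ be the probability that $T_{-i}$ can be completed, by some example at position $i$, to a tuple on which $f$ equals $h$. Tameness gives $\sum_hp_i(h)\le L$. The Loomis–Whitney inequality (Lemma 5) and the inequality of arithmetic and geometric means give

$$p(h)^{1-1/n}\le\prod_{i=1}^np_i(h)^{1/n}\le\frac1n\sum_{i=1}^np_i(h).$$

Now sum over $h$. □

For a random function $f$, let $Q^f_T$ be the law of $f(T)$ for fixed $T$. Let $P^f_D:=\mathbb E_{T\sim D^n}[Q^f_T]$ be the optimal prior.

**Theorem 3.** *Let $n\ge2$ and let $f:\mathcal Z^n\to\mathcal H$ be a random $L$-tame function. For every $D$ and every $\delta\in(0,1]$,*

$$\mathbb P_{T\sim D^n}\Big(\mathrm{KL}(Q^f_T\|P^f_D)\le n\ln\frac L\delta\Big)\ge1-\delta.$$

*Proof.* Let $p_f$ be the law in Lemma 2 for the realization $f$. By joint convexity of relative entropy,

$$\mathrm{KL}(Q^f_T\|P^f_D)\le\mathbb E_f\ln\frac1{p_f(f(T))}.$$

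Jensen's inequality and Lemma 2 then give

$$\mathbb E_T\,e^{\mathrm{KL}(Q^f_T\|P^f_D)/n}\le\mathbb E_f\,\mathbb E_T\,p_f(f(T))^{-1/n}=\mathbb E_f\sum_hp_f(h)^{1-1/n}\le L.$$

The claim follows from Markov's inequality. □

**Corollary 1.** *Let a learner on $m\ge2$ examples have $I(h;\mathcal S)\le\kappa$ for every $D$, and let $\beta\in(0,1)$. There is a learner on $m^2$ examples with the following properties under every $D$. The law of its output is within total variation distance $\beta$ of that of the original learner. For every $\delta\in(0,1]$, with probability at least $1-\delta$, its divergence from its optimal prior is at most*

$$m^2\Big(\frac{24m^2(\kappa+1)}{\beta^2}+\ln\frac1\delta\Big).$$

*Proof.* The learner is $(\kappa',\beta/(12m))$-localized with $\kappa'=12m\kappa/\beta$. Apply Theorem 2 with $L=\lfloor e^{2m(\kappa'+1)/\beta}\rfloor$, so that $\bot$ has probability at most $\beta$, and replace $\bot$ by a fixed hypothesis. Since $T_I\sim D^m$, the first claim follows. The second follows from Theorem 3, because $\ln(L+1)\le24m^2(\kappa+1)/\beta^2$. □

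The logarithmic confidence term allows a union bound over all subsamples of a given size. This is what makes the next section possible.

## 4 Prediction by Tame Compression

A *concept class* $\mathcal C$ is a nonempty set of functions $\mathcal X\to\{-1,+1,*\}$, where $*$ means undefined and always counts as an error (Alon et al., 2021). Such partial concepts express assumptions such as a margin. The class is *total* if $*$ never occurs. A distribution or a sample is *realizable* if some concept makes no error on it.

A compression scheme (Littlestone & Warmuth, 1986) reconstructs the labels of a sample from a few of its examples. We use a randomized, approximate version, and require the reconstruction to be tame.

**Definition 3.** *For $n\ge2$, an $(n,L)$-scheme for $\mathcal C$ is a random $L$-tame function $f:\mathcal Z^n\to\mathcal H$ with the following property. For every realizable sample $\mathcal S$ of length at least $2n^2$, there is a random sequence $J$ of $n$ distinct positions, independent of $f$, such that fewer than $2n^2$ examples of $\mathcal S$ are misclassified by $f(\mathcal S_J)$ with probability greater than $1/3$.*

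*The tame dimension of $\mathcal C$ is the least integer $s$ for which there is an $(n,L)$-scheme with $n\le s$ and $\ln L\le s$.*

### 4.1 From a Localized Learner to a Scheme

**Lemma 3.** *Let a learner on $m\ge2$ examples have expected Gibbs risk at most $1/10$ on every realizable distribution. Assume one of the following.*

*(i) It is $(\kappa,1/(100m))$-localized on $\mathcal Z$.*

*(ii) The class $\mathcal C$ is total, and the learner is $(\kappa,1/(100m))$-localized on the graph of each concept.*

*Then there is a random $L$-tame function $f:\mathcal Z^n\to\mathcal H$, with $2\le n=O(m^2)$ and $\ln L=O(m(\kappa+1))$, such that $\mathbb E\,\mathrm{risk}(f(T))\le1/4$ for every realizable $D$, where $T\sim D^n$.*

*Proof.* Put $L_0=\lfloor e^{20m(\kappa+1)}\rfloor$ and $L=L_0+1$. With list size $L_0$, the probability of $\bot$ in Theorem 2 is at most $0.06+0.05=0.11$. Throughout, replace $\bot$ by a constant classifier. In case (i), the function of Theorem 2 has expected risk at most $0.1+0.11$, as required.

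In case (ii), the VC dimension of $\mathcal C$ is less than $2m$. Indeed, on $2m$ shattered points with uniform marginal and random labels, every learner on $m$ examples has expected risk at least $1/4$. By the VC bound (Blumer et al., 1989) there is thus an absolute integer constant $a$ such that an empirical risk minimizer in $\mathcal C$, given $am$ examples, has expected risk at most $0.04$ on every realizable distribution.

For each $g\in\mathcal C$, apply Theorem 2 to the graph of $g$ to obtain a function $f_g$. Use the same $I$ and the same clocks for all $g$. Let $n=m^2+am$ and define $f$ as follows. Compute an empirical risk minimizer $g$ on the last $am$ examples, with a fixed rule for ties. Relabel the first $m^2$ examples by $g$, and apply $f_g$ to them.

If one of the first $m^2$ examples varies, then $g$ is fixed and there are at most $L_0+1$ values. If one of the last $am$ varies, then the inputs at the positions $I$ are fixed and only their labels can change. By Theorem 2 the output is then either the constant classifier or $\mathrm{draw}(Q_{\mathcal S'})$ for one of the $2^m$ labellings $\mathcal S'$ of these inputs. As $2^m\le L_0$, the function $f$ is $L$-tame.

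Let $D$ be realizable. Given $g$, the relabelled examples are i.i.d. from a realizable distribution with the same input marginal as $D$. The output therefore disagrees with $g$ on a random input with probability at most $0.21$. Its expected risk under $D$ is at most $0.21+0.04=1/4$. □

**Theorem 4.** *Under the hypotheses of Lemma 3, $\mathcal C$ has an $(n,L)$-scheme with $n=O(m^2)$ and $\ln L=O(m(\kappa+1))$.*

*Proof.* Take $f$ from Lemma 3. Let $\mathcal S$ be realizable, and let $B$ be any set of exactly $2n^2$ of its positions. The empirical distribution on $B$ is realizable. So if $J$ consists of $n$ independent uniform elements of $B$, the expected error rate of $f(\mathcal S_J)$ on $B$ is at most $1/4$. These elements are distinct with probability at least $1-\binom n2/(2n^2)\ge3/4$. Given that they are distinct, the expected error rate is at most $1/3$.

Now consider the game in which one player chooses a sequence $J$ of $n$ distinct positions and the other chooses $B$, the loss being the expected error rate on $B$. A mixed strategy for the second player induces a distribution on positions, each of whose atoms has mass at most $1/(2n^2)$. The calculation above applies unchanged to this distribution, so the first player can answer it with loss at most $1/3$.

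By the minimax theorem, a single random $J$ has loss at most $1/3$ on every $B$. If $2n^2$ examples were each misclassified with probability greater than $1/3$, their positions would form a set $B$ with a greater loss. □

### 4.2 From a Scheme to a Bound

**Theorem 5.** *Let $\mathcal C$ have an $(n,L)$-scheme, let $M\ge\max(n,8)$, and put $R=\lceil18\ln M\rceil$. There is a learner on $M$ examples which satisfies, on every sample,*

$$\widehat{\mathrm{risk}}_{\mathcal S}(G_{Q_{\mathcal S}})\le\min_{c\in\mathcal C}\widehat{\mathrm{risk}}_{\mathcal S}(c)+\frac{2n^2}M. \tag{3}$$

*For every distribution $D$ on $\mathcal Z$ there is a prior $P_D$ such that, for every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$\mathrm{KL}(Q_{\mathcal S}\|P_D)\le Rn\ln\frac{LM^n}\delta. \tag{4}$$

*Consequently, with probability at least $1-\delta$,*

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(G_{Q_{\mathcal S}}),\mathrm{risk}(G_{Q_{\mathcal S}})\big)\le\frac1M\Big(Rn\ln\frac{2LM^n}\delta+\ln\frac{4\sqrt M}\delta\Big). \tag{5}$$

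*Proof.* Let $f$ be the scheme. Given $\mathcal S$, choose an empirical risk minimizer in $\mathcal C$, and let $\mathcal S'$ consist of the examples which it classifies correctly. If $\mathcal S'$ has at least $2n^2$ examples, let $J$ be the random sequence supplied for $\mathcal S'$ by Definition 3, viewed as positions of $\mathcal S$. Otherwise let $J=(1,\dots,n)$. Let $V_{\mathcal S}$ be the law of $f(\mathcal S_J)$. Define $Q_{\mathcal S}$ to be the law of the majority vote of $R$ independent draws from $V_{\mathcal S}$, with ties resolved as $+1$.

If $\mathcal S'$ has fewer than $2n^2$ examples, the right side of (3) exceeds one. Otherwise, all but at most $2n^2-1$ examples of $\mathcal S'$ are misclassified by a single voter with probability at most $1/3$. By Hoeffding's inequality, the vote misclassifies each of these with probability at most $e^{-R/18}\le1/M$. The expected number of errors on $\mathcal S'$ is thus at most $2n^2$, which proves (3).

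Let $P_D$ be the law of the majority vote of $R$ independent draws from $P^f_D$. By data processing, additivity over independent draws, and convexity,

$$\mathrm{KL}(Q_{\mathcal S}\|P_D)\le R\,\mathrm{KL}(V_{\mathcal S}\|P^f_D)\le R\max_{J'}\mathrm{KL}(Q^f_{\mathcal S_{J'}}\|P^f_D).$$

The maximum is over the at most $M^n$ sequences of $n$ distinct positions, and for each fixed sequence $\mathcal S_{J'}\sim D^n$. Theorem 3 at level $\delta/M^n$ and a union bound give (4). Finally, (5) combines (4) and Theorem 1, each at level $\delta/2$. □

To obtain (1), observe that a learner with $I(h;\mathcal S)\le\kappa$ on realizable distributions is $(100m\kappa,1/(100m))$-localized on the graph of each concept. For a total class, Theorem 4 gives $n=O(m^2)$ and $\ln L=O(m^2\kappa+m)$. We substitute these in (4).

### 4.3 The Characterization

For a total class $\mathcal C$, let $m^*(\mathcal C)$ be the least $m\ge2$ for which some learner on $m$ examples satisfies both of the following for every realizable $D$:

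- its expected Gibbs risk is at most $1/10$;
- there is a prior $P_D$ with $\mathrm{KL}(Q_{\mathcal S}\|P_D)\le m$ with probability at least $1-1/(100m)$.

The second condition asks only that the divergence term of Theorem 1 be at most one. For a class which is not total, define $m^*(\mathcal C)$ in the same way, but require the second condition for every $D$.

**Theorem 6.** *If $\mathcal C$ has tame dimension $s$, then*

$$\Omega(\sqrt s)\le m^*(\mathcal C)\le O(s^2\ln^2s).$$

*Proof.* Theorem 4 with $\kappa=m=m^*(\mathcal C)$ gives $s=O(m^*(\mathcal C)^2)$.

For the upper bound, apply Theorem 5 with $M=\lceil As^2\ln^2s\rceil$ and $\delta=1/(100M)$, where $A$ is an absolute constant. The right side of (4) and the bracket in (5) are $O(s^2\ln^2M)$. Since $s\ge2$, for large enough $A$ both are at most $M/1000$, and also $2n^2/M\le1/100$. The divergence condition then holds for every $D$.

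If $D$ is realizable, then (3), (5) and the inequality $2(q-p)^2\le\mathrm{kl}(q,p)$ bound the expected Gibbs risk by $1/100+\sqrt{1/2000}+\delta<1/10$. □

Thus, up to a polynomial, the tame dimension plays for distribution-dependent priors the part which the VC dimension plays for uniform convergence. By Theorem 5, the same number controls the bound at every accuracy and every confidence level, with or without label noise.

## 5 A Limit to Localization

Lemma 2 confines the output of a tame function to a fixed list, except on a very small fraction of tuples. If samples from a random target have bounded density with respect to one product distribution, then a single list serves almost all targets, and allowing the prior to depend on the target gains little. We apply this to a partial class of the kind used to separate online from private learning (Moran et al., 2026).

Let $\mathcal X=\mathbb F_2^{2d}$, with the symplectic form $\langle\cdot,\cdot\rangle$ and a symplectic basis $u_1,\dots,u_d,v_1,\dots,v_d$. Put $V=\mathrm{span}(u_2,\dots,u_d)$. Let $c_0$ equal $+1$ on $u_1+V$ and $-1$ on $v_1+V$, and be undefined elsewhere. Let $\mathcal C_d$ be the set of images of $c_0$ under the symplectic group.

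Two points in the support of a concept have the same label exactly when they are orthogonal. One example therefore determines a classifier of zero risk.

**Theorem 7.** *Let a learner on $m\ge2$ examples have expected Gibbs risk at most $1/10$ on every distribution realizable by $\mathcal C_d$, and be $(\kappa,1/(100m))$-localized on $\mathcal Z$. Then $m^3\kappa+m^6=\Omega(d)$.*

*Proof.* Take $f$, $n$ and $L$ from Lemma 3. We may assume that $n\le d$, since otherwise the conclusion holds. Choose $c\in\mathcal C_d$ uniformly, let $D_c$ be uniform on its $2^d$ labelled points, and draw $T\sim D_c^n$. Fix a realization of $f$ whose risk, averaged over $c$ and $T$, is at most $1/4$.

*The output lies in a fixed list.* Let $p$ be the law of $f$ on a uniform element of $\mathcal Z^n$. Put $\eta=2^{-n^2}/10$ and

$$\Lambda=\{h:p(h)\ge(\eta/L)^n\}.$$

Then $|\Lambda|\le(L/\eta)^n$, and by Lemma 2,

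$$\sum_{h\notin\Lambda}p(h)\le\frac\eta L\sum_hp(h)^{1-1/n}\le\eta.$$

The inputs of $T$ are linearly dependent with probability at most $\sum_{j\le n}2^{j-1-d}\le2^{n-d}$. The labels of $T$ are uniform, and determine the Gram matrix of its inputs. By Witt's extension theorem, the symplectic group is transitive on linearly independent tuples with a given Gram matrix. So, given the labels and linear independence, the inputs are uniform over these tuples.

In building such a tuple, the $j$th vector satisfies $j-1$ independent linear equations and avoids the span of its predecessors. This leaves at least $2^{2d-j+1}-2^{j-1}\ge2^{2d-j}$ choices. On independent tuples, the law of $T$ therefore has density at most $2^{n(n+1)/2}\le2^{n^2}$ with respect to the uniform law. Hence

$$\mathbb P(f(T)\notin\Lambda)\le\tfrac1{10}+2^{n-d}. \tag{6}$$

*A fixed classifier is rarely good.* Fix $h$, and let $(x,y),(x',y')$ be independent draws from $D_c$. Then

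$$\mathbb E_c\big(1-2\,\mathrm{risk}(h)\big)^2=\mathbb E\,[yy'h(x)h(x')].$$

The two inputs coincide with probability $2^{-d}$. Otherwise they are linearly independent, and given the labels they are uniform over such pairs with $(-1)^{\langle x,x'\rangle}=yy'$.

Put $N=4^d$. Each value of the form is taken by $N^2/2+O(N)$ linearly independent pairs, so

$$\mathbb E\,[yy'h(x)h(x')]=\frac1{N^2}\sum_{x,x'\in\mathcal X}(-1)^{\langle x,x'\rangle}h(x)h(x')+O(2^{-d}).$$

The matrix with entries $(-1)^{\langle x,x'\rangle}$ has orthogonal rows and operator norm $\sqrt N$. The sum is therefore at most $N^{3/2}$ in absolute value, and the whole expression is $O(2^{-d})$. By Markov's inequality,

$$\mathbb P_c\big(\mathrm{risk}(h)\le0.4\big)=O(2^{-d}). \tag{7}$$

Combining (6) with a union bound of (7) over $\Lambda$, we find

$$\tfrac14\ge0.4\Big(0.9-2^{n-d}-O\big(|\Lambda|2^{-d}\big)\Big).$$

This forces $d=O(n+\ln(1+|\Lambda|))=O(n\ln L+n^3)$. Substituting $n=O(m^2)$ and $\ln L=O(m(\kappa+1))$ gives the result. □

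For this class, a problem solved by one example requires $\max(m,\kappa)=\Omega((\ln|\mathcal X|)^{1/6})$, however the prior depends on the distribution.

## A Technical Lemmas

The first lemma is a finite form of the Poisson matching lemma of Li and Anantharam (2021). We include a proof.

**Lemma 4.** *For distributions $Q,P$ on $\mathcal H$ and an integer $L\ge1$, the hypothesis $\mathrm{draw}(Q)$ has law $Q$, and (2) holds.*

*Proof.* The variables $E_h/Q(h)$ are independent exponentials of rates $Q(h)$. Their minimum $\tau$ is thus standard exponential, and is independent of the minimizer, which has law $Q$.

For (2) we may assume that $\mathrm{KL}(Q\|P)<\infty$. Put $\rho(h)=Q(h)/P(h)$ on the support of $Q$. Condition on $\tau$ and on the minimizer $h$. Then $E_h=\tau Q(h)$, and the variables $E_g-\tau Q(g)$ for $g\ne h$ are standard exponentials.

A hypothesis $g$ precedes $h$ in the order defined by $P$ only if $E_g\le\tau\rho(h)P(g)$. This has conditional probability at most $\tau\rho(h)P(g)$. Summing over $g$ and averaging over $\tau$, the expected number of predecessors given $h$ is at most $\rho(h)$. By Markov's inequality, the conditional probability that $h\notin\mathrm{top}_L(P)$ is at most

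$$\min\Big(1,\frac{\rho(h)}L\Big)\le\frac{\ln(1+\rho(h))}{\ln(1+L)},$$

where we used concavity of the logarithm. Finally,

$$\mathbb E_{h\sim Q}\ln(1+\rho(h))=\mathrm{KL}(Q\|P)+\mathbb E_{h\sim Q}\ln\Big(1+\frac1{\rho(h)}\Big)\le\mathrm{KL}(Q\|P)+1.\qquad\square$$

**Lemma 5.** *(Loomis & Whitney, 1949; Finner, 1992) Let $n\ge2$, let $A\subseteq\mathcal Z^n$, and put $A_i=\{T_{-i}:T\in A\}$. For every distribution $D$ on $\mathcal Z$,*

$$D^n(A)^{n-1}\le\prod_{i=1}^nD^{n-1}(A_i).$$
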